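\documentclass[12pt]{article}
\usepackage{a4wide,cite,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{Vicious Walkers and\\[2mm]
Approximate Orthogonal Polynomial Ensembles}}

\vspace{18pt}
(Claude. Autonomous unpublished manuscript)

\vspace{18pt}
\underline{\textsf{ABSTRACT}}
\end{center}

We determine how far the hook vicious walker model of Hikami and Imamura can
be described by discrete orthogonal polynomial ensembles. The weight of a move
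is fixed, the numbers of normal and super time steps are fixed integer
multiples of $n\to\infty$, and the walkers are observed when they turn back.
In the symmetric case with both kinds of steps, we construct an ensemble on a
non-uniform algebraic lattice within Hellinger distance $O(1/n)$ of the model.
We prove that no increasing lattice and no weight can improve this order. When
the model is neither symmetric nor one of its Meixner and Krawtchouk
reductions, we prove that it stays at a positive total variation distance from
every determinantal process with a Hermitian kernel.

\section{Introduction}

The enumeration of vicious walkers~\cite{Fisher} by Young tableaux~\cite{GOV}
connects non-intersecting paths with random partitions. In the basic examples
the partition forms a discrete orthogonal polynomial ensemble, that is, a
lattice version of the eigenvalues of a Hermitian random matrix. The Meixner,
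Krawtchouk and Charlier ensembles arise in this way~\cite{Joh00,Joh01}, and a
$q$-deformed Jacobi ensemble arises for parameters in geometric
progression~\cite{BJS}. Such a description gives access to the theory of
discrete orthogonal polynomials~\cite{BKMM}.

Hikami and Imamura~\cite{HI} introduced walkers with two kinds of time steps,
counted by the hook Young tableaux of Ref.~\cite{BR}, and derived the
Tracy--Widom law for the first walker. The resulting measure on partitions
also appears in Ref.~\cite{BaikRains}. They singled out three special cases.
Two of them are the Meixner and Krawtchouk ensembles. For the third, the
symmetric case, they left open whether there is any relation with a discrete
orthogonal polynomial ensemble~\cite[\S5.3]{HI}. In this paper we find such a
relation, determine its best possible accuracy, and show that the list of three
cases cannot be extended.

We first fix notation. Let $d_\lambda(M,N)$ be the number of semi-standard hook
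tableaux of shape $\lambda$ with $M$ positive and $N$ negative symbols. Fix
$0<t<1$ and non-negative integers $\mu_a,\nu_a$ with $\mu_a+\nu_a>0$
($a=1,2$), and put $(M_a,N_a)=n(\mu_a,\nu_a)$. The model is
\begin{equation}\label{model}
 P_n(\lambda)=\frac1Z\,d_\lambda(M_1,N_1)\,d_\lambda(M_2,N_2)\,t^{2|\lambda|}.
\end{equation}
The $j$-th walker has moved $L_j=\lambda_j'$ sites and is located at
$l_j=L_j-j$. We regard $P_n$ as the law of the set
$\{l_1>l_2>\cdots\}\subset\mathbb Z$. The model is \emph{symmetric} if
$(\mu_1,\nu_1)=(\mu_2,\nu_2)$.

Let $\mathcal O$ be the class of orthogonal polynomial ensembles. A member is
given by an integer $r\ge1$, a strictly increasing \emph{lattice}
$\xi:\mathbb Z\to\mathbb R$ and a \emph{weight} $\omega\ge0$ on $\{l\ge-r\}$.
It has $L_j=0$ for $j>r$, and
\begin{equation}\label{ope}
 P'(l_1,\dots,l_r)=\frac1{Z'}\prod_{1\le i<j\le r}
 \bigl(\xi(l_i)-\xi(l_j)\bigr)^2\prod_{i=1}^r\omega(l_i),
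 \qquad 0<Z'<\infty .
\end{equation}
This class is contained in the class $\mathcal H$ of all determinantal
processes on $\mathbb Z$ with a Hermitian kernel. We use the total variation
distance $\TV$ and the Hellinger distance,
\[
 \Hel(P,P')^2=1-\sum\sqrt{PP'},\qquad \Hel^2\le\TV\le\sqrt2\,\Hel .
\]
Positive constants $c,C$ depend only on $t,\mu_a,\nu_a$ unless stated
otherwise, and may change from line to line.

In the symmetric case we write $\mu,\nu$ for the common values and set
\begin{equation}\label{X}
 X(y)=\mu-\nu+(1-t^2)\left(\frac{\nu}{1+t^2-ty}-\frac{\mu}{1+t^2+ty}\right).
\end{equation}
For $\mu,\nu>0$ this is an increasing bijection from $(-t-1/t,\,t+1/t)$ onto
$\mathbb R$. Its inverse $Y$ is obtained by solving a quadratic equation.

\begin{theorem}\label{thm1}
Let the model be symmetric with $\mu,\nu>0$. For all sufficiently large $n$ the
following statements hold.
\begin{itemize}
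\item[(a)] There is $P'_n\in\mathcal O$, with lattice $\xi(l)=Y(l/n)$ and the
weight~\eqref{weight} below, such that $\Hel(P_n,P_n')\le C/n$.
\item[(b)] Every $P'\in\mathcal O$ satisfies $\Hel(P_n,P')\ge c/n$.
\item[(c)] Every $P'\in\mathcal O$ with the uniform lattice $\xi(l)=l$
satisfies $\Hel(P_n,P')\ge c$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
Suppose that the model is not symmetric and that at least three of
$\mu_1,\nu_1,\mu_2,\nu_2$ are positive. Then
\[
 \liminf_{n\to\infty}\ \inf_{P'\in\mathcal H}\TV(P_n,P')>0 .
\]
\end{theorem}

Part (a) can be read as a Weyl dimension formula for typical hook diagrams.
There is a constant $C_n$, independent of $\lambda$, such that
\[
 \frac{C_n}{d_\lambda(M,N)\,t^{|\lambda|}}
 \prod_{1\le i<j\le r}\bigl(Y(l_i/n)-Y(l_j/n)\bigr)
 \prod_{i=1}^r\sqrt{\omega(l_i)}=1+O(1/n)
\]
in $L^2(P_n)$, where $(M,N)=n(\mu,\nu)$ and the left side is taken to be zero
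if $L_{r+1}>0$.

The closest precedent known to us for part (a) concerns free fermions in a
potential well. Their global fluctuations agree with those of the Gaussian
unitary ensemble after a change of variable~\cite{SLMS,DL}, and our lattice is
the analogous change of variable. Those results concern counting and linear
statistics, whereas part (a) controls every event, and it needs a weight which
is accurate on the scale of single sites. Concerning Theorem~\ref{thm2}, it is
known that non-Hermitian kernels give a larger class of processes~\cite{Poinas},
and lower bounds for determinantal approximation have been derived from
positively correlated pairs~\cite{AH}. Our obstruction is an inequality for
fourth cumulants. Its case of equality is the KP equation for Hermitian matrix
integrals~\cite{AvM}.

Section~\ref{sec:walker} recalls the walkers and their correlation kernel.
Theorem~\ref{thm1} is proved in section~\ref{sec:sym}, and Theorem~\ref{thm2}
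in section~\ref{sec:asym}. In section~\ref{sec:special} we add the remaining
parameters and obtain the classification. We end with a discussion of what is
left open.

\section{Vicious Walker and Correlation Kernel}\label{sec:walker}

The walkers start from $-1,-2,\dots$. In a normal step each walker stays or
moves one site to the right, and the positions remain distinct. In a super step
each walker moves any distance to the right, but stays strictly to the left of
the previous position of the walker ahead of it. The walkers make $M_1$ normal
and $N_1$ super steps, and then return by $M_2$ normal and $N_2$ super steps to
the left. Each move by one site has weight $t$. By the bijection of
Ref.~\cite{HI}, the positions at the turning time have the law~\eqref{model}.

The Jacobi--Trudi formula for the conjugate partition $L$ reads
\begin{equation}\label{JT}
 d_\lambda(M_a,N_a)\,t^{|\lambda|}
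 =\det\bigl([z^{l_i+j}]H_a(z)\bigr)_{1\le i,j\le R},\qquad
 H_a(z)=\frac{(1+tz)^{M_a}}{(1-tz)^{N_a}},
\end{equation}
whenever $L_{R+1}=0$. Thus $P_n$ is a Schur measure. Put
$J(z)=H_1(z)/H_2(1/z)$, which has no zero or pole in $t<|z|<1/t$. By
Okounkov's theorem~\cite{Ok}, $\{l_j\}$ is determinantal with kernel
\begin{equation}\label{kernel}
 K(l,l')=\oint\!\!\oint_{t<|w|<|z|<1/t}
 \frac{J(z)}{J(w)}\,\frac{w^{l'}}{z^{l+1}}\,\frac1{z-w}\,
 \frac{\dd z\,\dd w}{(2\pi\ii)^2}.
\end{equation}
On circles with $|w|>|z|$ the same integral gives $K(l,l')-\delta_{ll'}$. We
shall work with the rational function
\begin{equation}\label{m}
 m(z)=\frac{zJ'(z)}{nJ(z)}
 =\frac{\nu_1tz}{1-tz}+\frac{\mu_1tz}{1+tz}
 +\frac{\nu_2t}{z-t}+\frac{\mu_2t}{z+t}.
\end{equation}
On fixed circles $|J^{\pm1}|\le \ee^{Cn}$. Hence, for large $C_0$, both
$\sum_{l>C_0n}K(l,l)$ and $\sum_{l<-C_0n}(1-K(l,l))$ tend to zero. That is,
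\begin{equation}\label{window}
 P_n\bigl(\text{all sites $l<-C_0n$ are occupied and all sites $l>C_0n$ are
 empty}\bigr)\to1 .
\end{equation}

We also record a standard identity. For any determinantal process with kernel
$K$ and any sites $k_1,\dots,k_p$, not necessarily distinct,
\begin{equation}\label{wick}
 \operatorname{Prob}(k_1,\dots,k_p\text{ are occupied})
 =\det\bigl(K(k_i,k_j)-\mathbf 1_{i<j}\,\delta_{k_ik_j}\bigr)_{1\le i,j\le p}.
\end{equation}
Indeed, let $i<j$ be consecutive occurrences of one site. Then row $j$ minus
row $i$ is the $j$-th unit vector, so the index $j$ can be deleted. When moments
of linear statistics are computed from eq.~\eqref{wick}, the joint cumulant is
the part coming from the permutations with a single cycle.

\section{Symmetric Case}\label{sec:sym}

In this section the model is symmetric and $\mu,\nu>0$. We write $H=H_1=H_2$.
Then $m(z)=X(z+1/z)$, and $|J|=1$ on the unit circle. Expand
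$J(z)=\sum_lJ_lz^l$. The vectors $\psi_k(l)=J_{l+k}$, $k\in\mathbb Z$, form a
real orthonormal basis of $\ell^2(\mathbb Z)$. By eq.~\eqref{kernel}, $K$ is
the orthogonal projection onto the closed span of $\{\psi_k\}_{k\ge1}$.

\subsection{Hellinger Distance}

For $P'\in\mathcal O$, let $K'$ be the orthogonal projection onto the closed
span of the unit vectors at the sites $l<-r$ and of the vectors
$\xi^k\sqrt\omega$, $0\le k<r$. The latter are square summable because
$Z'<\infty$.

\begin{lemma}\label{lem:hel}
For every $P'\in\mathcal O$,
\[
 \tfrac12\|K-K'\|^2\le\Hel(P_n,P')^2\le\sum_{k\ge1}\|(1-K')\psi_k\|^2 .
\]
\end{lemma}

\begin{proof}
Take $R\ge r$. Let $W_R$ be spanned by the coefficient sequences of
$z^{-j}H(z)$, $1\le j\le R$. Let $W'_R$ be the part of the range of $K'$
supported on $l\ge-R$. Both spaces have dimension $R$, and we denote their
projections by $K_R$ and $K_R'$. By eq.~\eqref{JT} and the Vandermonde formula,
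the Pl\"ucker coordinates of each space have a constant sign. After
normalization they are the square roots of $P_n(\,\cdot\mid L_{R+1}=0)$ and of
$P'$. The Cauchy--Binet formula therefore gives
\[
 \mathcal A_R:=\sum\sqrt{P_n(\,\cdot\mid L_{R+1}=0)\,P'}
 =\prod_{j=1}^R\cos\theta_j ,
\]
where the $\theta_j$ are the principal angles between the two spaces. With
$\|\cdot\|_2$ the Hilbert--Schmidt norm, it follows that
\[
 \|K_R-K_R'\|^2=\max_j\sin^2\theta_j\le1-\mathcal A_R^2
 \le\sum_j\sin^2\theta_j=\|(1-K')K_R\|_2^2 .
\]
Multiplication by $H(1/z)^{\pm1}$ preserves the closed span of
$z^{-1},z^{-2},\dots$. Thus $K_R$ increases to $K$ as $R\to\infty$. Also $K_R'$
increases to $K'$, and $\mathcal A_R\to\mathcal A=1-\Hel^2$. It remains to use
$\Hel^2\le1-\mathcal A^2\le2\Hel^2$.
\end{proof}

\subsection{Saddle Point Method}

We continue $J_l$ to complex $l$ and estimate it on a curve surrounding the
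interval $n[x_-,x_+]$, where $x_\pm=X(\pm2)$. Since $m$ has mean zero on the
unit circle, $x_-<0<x_+$.

Put $\sigma(u)=n^{-1}\log J(\ee^u)$, with $\sigma(0)=0$, so that
$\sigma'(u)=X(2\cosh u)$. The function $\sigma$ has period $2\pi\ii$. It is
imaginary on $\ii\mathbb R$ and real on the lines $\im u=0,\pm\pi$. Because
$X'>0$ on $[-2,2]$, we can fix $0<\eta<\log(1/t)$ such that $X$ is injective on
a neighborhood of the filled ellipse $E=\{2\cosh u:|\re u|\le\eta\}$. We
continue $Y$ to $X(E)$ as the inverse function. For $0<s\le\eta$ we then have
two facts:
\begin{equation}\label{signs}
 \begin{gathered}
 \im\sigma'(s+\ii\varphi)\text{ has the sign of }\varphi
 \text{ for }|\varphi|<\pi,\\
 \sigma'(s\pm\ii\pi)\text{ decreases strictly from }x_-\text{ as $s$ increases}.
 \end{gathered}
\end{equation}
Define the entire function
\[
 \mathcal J(l)=\frac1{2\pi\ii}\int_{\eta-\ii\pi}^{\eta+\ii\pi}
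 \ee^{n\sigma(u)-lu}\,\dd u .
\]
It is real on the real axis and equals $J_l$ at integers.

Fix $a_*,b_*$ with $X(-2\cosh\eta)<a_*<x_-$ and $x_+<b_*<X(2\cosh\eta)$. Choose
$a,b$ within $1/n$ of $a_*,b_*$ such that $na,nb\in\mathbb Z+\frac12$. For a
small fixed $\delta>0$, let
\[
 \Omega=\{a<\re x<b,\ |\im x|<\delta\},
\]
and let $\partial^+\Omega$ be the upper half of its boundary. For $x\in X(E)$
with $\im x\ge0$, let $u(x)$ be the continuous solution of $\sigma'(u)=x$ with
$0\le\re u\le\eta$ and $0\le\im u\le\pi$. Put $g(x)=\sigma(u(x))-xu(x)$, so
that $g'=-u$.

\begin{lemma}\label{lem:saddle}
If $\delta$ is small enough, then uniformly in $x\in\partial^+\Omega$ and in
integers $k\ge0$,
\begin{equation}\label{asym}
 \mathcal J(nx+k)=\frac{\chi(x)\,\ee^{ng(x)}}{\sqrt{2\pi n\,\sigma''(u(x))}}
 \Bigl(\ee^{-ku(x)}+O(\ee^{-ck}/n)\Bigr).
\end{equation}
Here the square root is continuous along $\partial^+\Omega$, and
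$\chi=1+\ee^{-2\pi n\im x}$ on the left side and $\chi=1$ elsewhere.
\end{lemma}

\begin{proof}
Put $\tau_x(u)=\re(\sigma(u)-xu)$. Call a path in $0<\re u\le\eta$ \emph{good}
for $x$ if it crosses the simple saddle point $u(x)$ in the direction of
steepest descent, and $\tau_x<\re g(x)$ elsewhere on it. On a neighborhood of
such a path, $|\ee^{-ku}|\le\ee^{-ck}$. Laplace's method~\cite{Olver} then
evaluates the integral over the path in the form~\eqref{asym}, with $\chi=1$.
The estimate is uniform in $k$, and also for nearby $x$, after a local change
of the path. By compactness it suffices to treat each point of the limiting
curve, on which $a,b$ are replaced by $a_*,b_*$. The signs of the square root
match on overlapping neighborhoods, since they describe the same function.

\emph{The point $x=b_*$.} Take the vertical segment through the real point
$u(x)$, and join its ends horizontally to $\eta\pm\ii\pi$. This path is good
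by eq.~\eqref{signs}.

\emph{The point $x=a_*$.} Take the vertical segment $\re u=\epsilon$ and the
horizontal segments from $\epsilon\pm\ii\pi$ to $\eta\pm\ii\pi$. By
eq.~\eqref{signs}, $\tau_x$ is strictly concave on the upper segment. For small
$\epsilon$ it has an interior maximum $\re g(x)>0$ there, so this segment is
good. On the vertical segment $\tau_x=O(\epsilon)$, which gives an
exponentially smaller contribution. By periodicity the lower segment
contributes $-\ee^{2\pi\ii nx}$ times the upper one. For $\re x=a$ this
produces the factor $\chi$. At the points with $\im x>0$ treated next, $\chi$
is exponentially close to $1$.

\emph{The points with $\im x>0$.} Let
$\Pi=\{0\le\re u\le\eta,\ |\im u|\le\pi\}$ and
$V=\{u\in\Pi:\tau_x(u)<\re g(x)\}$. The two valleys at the interior point
$u(x)$ lie in different components of $V$. Otherwise a closed curve in
$V\cup\{u(x)\}$ would enclose one of the two hills, contrary to the maximum
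principle. Each component contains a local minimum of $\tau_x|_\Pi$, and this
minimum lies on $\partial\Pi$. We list the candidates, writing
$u=s+\ii\varphi$ and using
\[
 \partial_\varphi\tau_x=\im x-\im\sigma'(u).
\]

On the left side $\tau_x$ increases with $\varphi$. On the top and the bottom
it is strictly concave. On the right side, eq.~\eqref{signs} applies, and the
zeros of $\im\sigma'$ at $\varphi=0,\pi$ are simple. So for small $\delta$
there is exactly one local minimum $u_*$ with $|\varphi|<\pi$, and $\tau_x$
increases from $u_*$ to $\eta+\ii\pi$. The only candidates are thus $u_*$,
$\eta-\ii\pi$ and $-\ii\pi$.

If $\re x\ge x_-$, then $\tau_x$ decreases along the bottom, which excludes
$-\ii\pi$. If $\re x<x_-$, the whole bottom lies in $V$, because
\[
 \tau_x(s-\ii\pi)\le\re g(\re x)-\pi\im x<\re g(x).
\]
The last inequality uses $\partial\re g/\partial\im x=\im u\ge0$. In either
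case, one of our two components contains $\eta-\ii\pi$ and the other contains
$u_*$.

Finally, for real $x\in[a_*,b_*]$ we have
\[
 \re g(x)-\tau_x(\eta+\ii\pi)
 =\int_{X(-2\cosh\eta)}^x\bigl(\eta-\re u(x')\bigr)\,\dd x'>0 .
\]
For small $\delta$ the left side remains positive when $0\le\im x\le\delta$.
Hence $\eta+\ii\pi$ lies in the component of $u_*$. We can therefore join
$\eta-\ii\pi$ to $\eta+\ii\pi$ through $u(x)$ within $V\cup\{u(x)\}$. Since $V$
is relatively open, the path can be kept away from the left side, and it is
then good.
\end{proof}

We now count the zeros of $\mathcal J(nx)$ in $\Omega$. Along
$\partial^+\Omega$ from $b$ to $a$, the value of $\im g$ goes from $0$ to
$-\pi a$. The argument of $\sigma''(u)=2\sinh u\;X'(2\cosh u)$ goes from $0$ to
$\pi$, because $X'$ has a logarithm on $E$ which is real on the real axis. By
eq.~\eqref{asym} with $k=0$ and reflection in the real axis, the number of
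zeros is $-na-\frac12+o(1)$. For large $n$ it is therefore exactly
\begin{equation}\label{r}
 r=-na-\tfrac12 .
\end{equation}

\subsection{Orthogonal Polynomial Ensemble}

Let $x_1,\dots,x_r$ be these zeros, with multiplicity. They form a set
invariant under conjugation, so
\[
 p(y)=\prod_{j=1}^r\bigl(y-Y(x_j)\bigr)
\]
is a real polynomial. The function $v(x)=\mathcal J(nx)/p(Y(x))$ is holomorphic
and has no zeros in $\Omega$. It has a constant sign on $(a,b)$. By
eq.~\eqref{r}, the integers in $n\Omega$ are those with $-r\le l<nb$. We define
$P'_n$ by eq.~\eqref{ope} with
\begin{equation}\label{weight}
 \xi(l)=Y(l/n),\qquad
 \omega(l)=\begin{cases}v(l/n)^2,&-r\le l<nb,\\ 0,&l>nb.\end{cases}
\end{equation}

For $k\ge1$ consider the meromorphic function
\[
 G_k(y)=\frac{\mathcal J(nX(y)+k)}{\mathcal J(nX(y))},\qquad y\in Y(\Omega).
\]
The sum of its principal parts is $q_k(y)/p(y)$, where $q_k$ is a polynomial of
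degree less than $r$. The remainder is
\[
 \varepsilon_k(y)=G_k(y)-\frac{q_k(y)}{p(y)}
 =\oint_{Y(\partial\Omega)}\frac{G_k(y')}{y'-y}\,\frac{\dd y'}{2\pi\ii}.
\]
Let $z(y)$ be the root of $z+1/z=y$ with $|z|>1$. By Lemma~\ref{lem:saddle} and
reflection, $G_k=z^{-k}+O(\ee^{-ck}/n)$ on the contour. The function
$z(y)^{-k}$ is holomorphic off $[-2,2]$ and vanishes at infinity, so it
contributes nothing to the integral. This cancellation is the reason for the
choice of the lattice. We obtain
\begin{equation}\label{eps}
 |\varepsilon_k(Y(x))|\le\frac{C\ee^{-ck}}{n\dist(x,\partial\Omega)},
 \qquad x\in\Omega .
\end{equation}

For $-r\le l<nb$ we have
\[
 \psi_k(l)=q_k(\xi(l))\,v(l/n)+\varepsilon_k(\xi(l))\,J_l .
\]
The first term belongs to the range of $K'$, and so does the part of $\psi_k$
on $l<-r$. Therefore
\begin{equation}\label{approx}
 \|(1-K')\psi_k\|^2\le\sum_{-r\le l<nb}|\varepsilon_k(\xi(l))|^2J_l^2
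 +\sum_{l>nb}J_{l+k}^2 .
\end{equation}
For small real $s$, $\re\sigma(s+\ii\varphi)=sX(2\cos\varphi)+O(s^2)$. Cauchy's
estimate on the circle $|z|=\ee^s$ then shows that, for each fixed
$\epsilon>0$, there is $c_\epsilon>0$ with
\[
 |J_l|\le\ee^{-c_\epsilon\Delta_l}
 \qquad\text{whenever }\Delta_l:=\dist(l,n[x_-,x_+])\ge\epsilon n .
\]
So the second sum in eq.~\eqref{approx} is $O(\ee^{-c(n+k)})$. Fix $\epsilon$
smaller than $x_--a_*$ and $b_*-x_+$. The terms of the first sum with
$\Delta_l\ge\epsilon n$ contribute $O(\ee^{-c(n+k)})$, because
$n\dist(l/n,\partial\Omega)\ge\frac12$. The other terms contribute
$O(\ee^{-ck}/n^2)$, by eq.~\eqref{eps} and $\sum_lJ_l^2=1$. Summing over $k$
and applying Lemma~\ref{lem:hel}, we obtain Theorem~\ref{thm1}(a).

\subsection{Lower Bound}

Suppose that, along a subsequence, some $P'_n\in\mathcal O$ with lattices
$\xi_n$ satisfy $\Hel(P_n,P_n')\to0$. By Lemma~\ref{lem:hel},
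$\epsilon_n=\|K-K'\|\to0$. We first identify the limit of the lattices, and
then show that $n\epsilon_n\to0$ is impossible.

Fix $x_-<x'<x''<x_+$. An increasing affine change of the lattice does not
change the ensemble, so we may assume $\xi_n(\lfloor nx'\rfloor)=-1$ and
$\xi_n(\lfloor nx''\rfloor)=1$. By Helly's theorem we may also assume that
$\arctan\xi_n(\lfloor nx\rfloor)$ converges pointwise to a monotone function
$\alpha(x)$. Put
\[
 \zeta=\frac{1+\ii\xi_n}{1-\ii\xi_n}=\ee^{2\ii\arctan\xi_n},\qquad
 T_{jk}=\sum_l\zeta(l)J_{l+j}J_{l+k},
\]
so that $|T_{jk}|\le1$. Division of a polynomial by $1-\ii\xi_n$ leaves a
constant remainder. Hence $(1-K')\zeta K'$ has rank at most one, and
\begin{equation}\label{rankone}
 T_{jk}=U_jV_k+O(\epsilon_n)\qquad(j\ge1,\ k\le0)
\end{equation}
for some sequences $U,V$ depending on $n$.

On the unit circle, $(z\partial_z/n)^q(z^{-k}J)=z^{-k}J\,(m^q+O(1/n))$ for
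fixed $q,k$. By Parseval's formula, the positive measures
$\sum_l(J_{l+j}\pm J_{l+k})^2\delta_{l/n}$ therefore converge in moments to the
images of $|1\pm\ee^{\ii(j-k)\theta}|^2\,\dd\theta/2\pi$ under
$\theta\mapsto m(\ee^{\ii\theta})$. The limits have compact support and no
atoms. Since our functions are bounded and monotone, polarization gives
\begin{equation}\label{Tlimit}
 T_{jk}\to\phi_{j-k},\qquad
 \phi(z)=\sum_s\phi_sz^s=\ee^{2\ii\alpha(m(z))}\quad(|z|=1).
\end{equation}
We have $\phi_{-s}=\phi_s$ and $\phi_s\to0$. On the three intervals cut out by
$x'$ and $x''$, the function $\ee^{2\ii\alpha}$ takes values in three closed
arcs without a common point. So $\phi$ is not almost everywhere constant.

Eq.~\eqref{rankone} implies $\phi_{s+1}^2=\phi_s\phi_{s+2}$ and
$\phi_1\phi_{s+1}=\phi_2\phi_s$ for $s\ge1$. It follows that $\phi_1\ne0$ and
$\phi_s=\phi_1\rho^{s-1}$ for $s\ge1$, with $|\rho|<1$. Thus, almost everywhere
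on the circle,
\begin{equation}\label{moebius}
 \phi(z)=\phi_0+\phi_1\,\frac{y-2\rho}{1+\rho^2-\rho y},\qquad y=z+1/z .
\end{equation}
The number $\rho$ is not real, since otherwise the values of $\phi$ would fill
a line segment, while $|\phi|=1$.

If the lattices are uniform, $\tan\alpha$ is a non-constant affine function.
Then $\phi$ is a M\"obius function of $X(y)$, and has degree two in $y$. This
contradicts eq.~\eqref{moebius} and proves Theorem~\ref{thm1}(c).

Now suppose $n\epsilon_n\to0$. Let $m_d=m_{-d}$ be the Fourier coefficients of
$m$. From $zJ'=nmJ$ we get $lJ_l=n\sum_dm_dJ_{l+d}$, and hence
\begin{equation}\label{comm}
 (j-k)T_{jk}=n\sum_dm_d\,(T_{j+d,k}-T_{j,k+d}).
\end{equation}
Because $X'>0$ on $[-2,2]$, the function
\[
 \frac{(z+1/z)-(w+1/w)}{m(z)-m(w)}=\sum_{e,f\in\mathbb Z}\gamma_{ef}\,z^ew^f
\]
is analytic near the torus. Its coefficients decay exponentially, and its value
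at $w=1/z$ is $1/X'(z+1/z)$. Convolving eq.~\eqref{comm} with these
coefficients gives
\[
 n\,(T_{j+1,k}+T_{j-1,k}-T_{j,k+1}-T_{j,k-1})
 =\sum_{e,f}\gamma_{ef}\,(j+e-k-f)\,T_{j+e,k+f}.
\]
By eq.~\eqref{Tlimit} and dominated convergence, the right side tends to the
Laurent coefficient $\Psi_{j-k}$, on the unit circle, of
\[
 \Psi(z)=\frac{z\phi'(z)}{X'(z+1/z)}
 =\frac{\phi_1(1-\rho^2)\,z\,(z^2-1)}
 {(1-\rho z)^2(z-\rho)^2\,X'(z+1/z)} .
\]
For $j\ge2$ and $k\le-1$, eq.~\eqref{rankone} shows that the left side equals
\[
 n(U_{j+1}+U_{j-1})V_k-nU_j(V_{k+1}+V_{k-1})+o(1).
\]
So the Hankel matrix $(\Psi_{j-k})_{j\ge2,\,k\le-1}$ has rank at most two.

By Kronecker's theorem~\cite{Peller}, this rank is at least the number of
finite poles of $\Psi$ in $|z|>1$, counted with multiplicity. We have
\[
 X'(y)=t(1-t^2)\left(\frac{\nu}{(1+t^2-ty)^2}+\frac{\mu}{(1+t^2+ty)^2}\right).
\]
Since $\mu,\nu>0$, this function has two non-real zeros, which give two poles
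of $\Psi$ in $|z|>1$. The factor $(1-\rho z)^{-2}$ gives two more. Nothing
cancels, because the other factors vanish only at real points. The rank is thus
at least four. This contradiction proves Theorem~\ref{thm1}(b).

\section{Asymmetric Case}\label{sec:asym}

We now assume that at least three of $\mu_1,\nu_1,\mu_2,\nu_2$ are positive,
and that along a subsequence $\TV(P_n,P'_n)\to0$ with $P'_n\in\mathcal H$. To
prove Theorem~\ref{thm2}, we show that the model must be symmetric.

\subsection{Scaling Limit}

Let $\mathcal E$ be the real span of the functions $\ee^{sx}$, $s=1,2,\dots$.
It is closed under products. For $f\in\mathcal E$ put $S(f)=\sum_jf(l_j/n)$.
The following central limit theorem is of a known type; see Refs.~\cite{BC,BG}
for the method and for related results. We include a derivation.

\begin{lemma}\label{lem:clt}
Under $P_n$, the variables $S(f)-\mathbb ES(f)$, $f\in\mathcal E$, converge
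jointly to centered Gaussian variables with covariance
\begin{equation}\label{Q}
 Q(f,g)=-\frac12\oint\!\!\oint
 \frac{\bigl(F(z)-F(w)\bigr)\bigl(G(z)-G(w)\bigr)}{(z-w)^2}\,
 \frac{\dd z\,\dd w}{(2\pi\ii)^2}.
\end{equation}
Here $F=f\circ m$, $G=g\circ m$, and both contours are the unit circle.
\end{lemma}

\begin{proof}
Put $q_i=\ee^{s_i/n}$, and fix radii $t<|z_1|<\dots<|z_p|<1/t$. For large $n$
we have $q_i|z_i|>|z_j|$ exactly when $i\ge j$. So the $(i,j)$ entry in
eq.~\eqref{wick} is the integral~\eqref{kernel} over $|z|=q_i|z_i|$ and
$|w|=|z_j|$. Multiply by $\prod_iq_i^{k_i}$ and sum over the $k_i$. Fourier
inversion gives
\[
 \mathbb E\prod_{i=1}^pS(\ee^{s_ix})=\oint\!\cdots\!\oint
 \det\left(\frac1{q_iz_i-z_j}\right)
 \prod_{i=1}^p\frac{J(q_iz_i)}{J(z_i)}\,\frac{\dd z_i}{2\pi\ii}.
\]
The joint cumulant is the part coming from the $p$-cycles $\pi$. For $p\ge2$ it
converges to
\[
 (-1)^{p-1}\oint\!\cdots\!\oint\ \sum_\pi\prod_{i=1}^p
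 \frac{\ee^{s_im(z_i)}}{z_i-z_{\pi(i)}}\,\frac{\dd z_i}{2\pi\ii}.
\]
For $p\ge3$ the sum over $\pi$ vanishes. Indeed, inserting $p$ between $i$ and
$j$ in a $(p-1)$-cycle multiplies its term by $(z_p-z_j)^{-1}-(z_p-z_i)^{-1}$,
and these factors sum to zero around the cycle. For $p=2$, expansion of
$(z_1-z_2)^{-2}$ gives the covariance $\sum_{k\ge1}kF_kG_{-k}$ in terms of
Laurent coefficients. This is symmetric in $F$ and $G$, because
$\oint F\,\dd G=0$ for two functions of $m$. The same expansion shows that the
right side of eq.~\eqref{Q} is $\frac12\sum_{k\ge1}k(F_kG_{-k}+F_{-k}G_k)$.
\end{proof}

\subsection{Cumulant Inequality}

The first assertion of the next lemma is a bound of the kind used in
Ref.~\cite{BD}.

\begin{lemma}\label{lem:kp}
Consider a process in $\mathcal H$. For a real, finitely supported function $f$
on $\mathbb Z$, let $S_f$ be the sum of $f$ over the occupied sites, and let
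$\kappa_p$ be its $p$-th cumulant. Then
$|\kappa_p|\le(p-1)!\,\|f\|_\infty^{p-2}\kappa_2$ for $p\ge2$, and
\begin{equation}\label{kp}
 \kappa_4+6\kappa_2^2+3\Var(S_{f^2})-4\Cov(S_f,S_{f^3})\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The restriction of the kernel to the support of $f$ is a Hermitian matrix $K_0$
with $0\le K_0\le1$. As in Ref.~\cite{Lyons}, it is a corner of the orthogonal
projection
\[
 \widehat K=\begin{pmatrix}K_0&\sqrt{K_0-K_0^2}\\
 \sqrt{K_0-K_0^2}&1-K_0\end{pmatrix}.
\]
Extend $f$ by zero. With respect to the range and the kernel of $\widehat K$,
write multiplication by $f$ as
$\left(\begin{smallmatrix}A&B^*\\B&D\end{smallmatrix}\right)$.

By eq.~\eqref{wick}, $\kappa_p$ is $(-1)^{p-1}$ times a sum of traces, one for
each $p$-cycle. In each trace, $p$ copies of $f$ alternate with factors
$\widehat K-1$ (for ascents of the cycle) and $\widehat K$ (for descents).
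Every cycle has an ascent and a descent, so every trace contains both $B$ and
$B^*$. As $\kappa_2=\tr B^*B$, the first assertion follows.

Put
\[
 t_1=\tr B^*BA^2,\quad t_2=\tr B^*DBA,\quad t_3=\tr B^*D^2B,\quad
 t_4=\tr(B^*B)^2 .
\]
The six $4$-cycles give $\kappa_4=t_1-2t_2+t_3-2t_4$. The lower left blocks of
$f^2$ and $f^3$ are $BA+DB$ and $BA^2+DBA+D^2B+BB^*B$. Hence
\[
 \Var(S_{f^2})=t_1+2t_2+t_3,\qquad \Cov(S_f,S_{f^3})=t_1+t_2+t_3+t_4 .
\]
The left side of eq.~\eqref{kp} is therefore
$6\bigl((\tr B^*B)^2-\tr(B^*B)^2\bigr)$, which is non-negative.
\end{proof}

Take $f\in\mathcal E$, and restrict the sums $S(f),S(f^2),S(f^3)$ to the sites
$|l|\le C_0n$. By eq.~\eqref{window}, Lemma~\ref{lem:clt} and our assumption,
the restricted sums converge in law under $P'_n$, after subtraction of suitable
constants, to the Gaussian vector with covariance $Q$.

Their variances under $P'_n$ are bounded. To see this, let $\Delta$ be the
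difference of two independent copies of one of the sums. By
Lemma~\ref{lem:kp},
\[
 \mathbb E\Delta^2=2\kappa_2,\qquad
 \mathbb E\Delta^4\le12\kappa_2^2+C_f\kappa_2 .
\]
If $\kappa_2$ were unbounded, the Paley--Zygmund inequality would contradict
the tightness of $\Delta$. Lemma~\ref{lem:kp} now bounds all centered moments,
so these moments converge to those of the Gaussian vector. In particular
$\kappa_4\to0$, and eq.~\eqref{kp} yields
\begin{equation}\label{D}
 \mathcal D(f):=6Q(f,f)^2+3Q(f^2,f^2)-4Q(f,f^3)\ge0,\qquad f\in\mathcal E .
\end{equation}

\subsection{Deformation of Contours}

Our aim is to find a non-trivial case of equality in eq.~\eqref{D}. For this we
need more test functions, and we obtain them by moving the contours to curves
on which $m$ is real.

Call the poles of $m$ among $\pm t$ \emph{inner}, and those among $\pm1/t$
\emph{outer}. There is at least one of each kind, and the total number $d$ is
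$3$ or $4$. On the real line, $m$ decreases near the inner poles and increases
near the outer ones. Apply a real M\"obius transformation of positive
determinant which sends to infinity a real point close to, but different from,
an outer pole. The form of eq.~\eqref{Q} is unchanged, and the contour is still
a circle enclosing exactly the inner poles. In the new coordinate,
\[
 m(z)=c_\infty+\sum_p\frac{c_p}{z-p},\qquad
 \im m(z)=-\Lambda(z)\im z,\qquad \Lambda(z)=\sum_p\frac{c_p}{|z-p|^2}.
\]
Here $c_p>0$ at inner poles, $c_p<0$ at outer poles, and $\Lambda<0$ near
infinity.

Between two poles of the same kind on the real projective line, $m$ takes every
real value. So for real $x$ the equation $m(z)=x$ has at least $d-2$ roots on
that line. It has at most one root in the upper half plane, and such a root is
simple. The set of $x$ for which this root exists is open and semi-algebraic.
It is bounded, because for large $|x|$ there is a real root near each pole.
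Thus it is a finite union of disjoint open intervals $I$.

As $x$ runs through $I$, the root traces a bounded algebraic arc. Its two end
points are real, since $I$ is maximal, and distinct, since $m$ takes different
values there. The arc and its mirror image form a rectifiable Jordan curve
$\gamma_I$. Two such curves can meet only on the real axis. Off that axis,
$\Lambda$ vanishes exactly on these curves, and it changes sign across them.
The oriented boundary of the bounded region $\{\Lambda>0\}$, with the inner
poles included, is therefore a cycle
\[
 \Gamma=\sum_I\pm\gamma_I .
\]
It winds once around each inner pole and not around any outer pole. For
$f,g\in\mathcal E$, the integrand of eq.~\eqref{Q} is holomorphic in each
variable away from the poles. We may thus replace both contours by $\Gamma$.

In this form eq.~\eqref{Q} makes sense for all real Lipschitz functions $f,g$,
and its integrand is bounded. On a compact interval containing $m(\Gamma)$, any
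Lipschitz function is a pointwise limit of elements of $\mathcal E$ with
bounded Lipschitz constants. This follows by smoothing and by the Weierstrass
theorem in $C^1$, in the variable $\ee^x$. By dominated convergence,
\begin{equation}\label{DLip}
 \mathcal D(f)\ge0\qquad\text{for every real Lipschitz function }f .
\end{equation}

If $f$ and $g$ are constant on each component of $\mathbb R\setminus I$, then
$F$ and $G$ are constant on every other curve $\gamma_{I'}$. Since
$\oint_{\gamma_{I'}}(z-w)^{-2}\dd w=0$ for $z\notin\gamma_{I'}$, only
$\gamma_I\times\gamma_I$ contributes to $Q(f,g)$ in this case.

\subsection{Extremal Test Function}

Choose an innermost curve $\gamma=\gamma_I$. Let $\mathcal U$ be its interior,
and $\mathcal U^+$ the part of $\mathcal U$ in the upper half plane. Then
$\im m$ has a constant non-zero sign in $\mathcal U^+$. Since $\im m=0$ on
$\gamma$, there is a pole of $m$ in $\mathcal U$. We translate it to $z=0$.

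Let $\Phi$ be the Riemann map from $\mathcal U$ onto the unit disc, with
$\Phi(0)=0$ and $\Phi'(0)>0$. It commutes with conjugation. With a suitable
real constant, put
\[
 F=\Phi'(0)\,(\Phi+1/\Phi)+\text{const}=\frac1z+h(z),\qquad
 h(z)=h_1z+h_2z^2+\cdots .
\]
The function $F$ maps $\mathcal U^+$ conformally onto the lower half plane. It
extends to a homeomorphism of the closures in the sphere, and maps $\gamma$
onto a compact real interval. The function $R=m\circ F^{-1}$ maps the lower
half plane into a half plane, and its boundary values are real or infinite. By
reflection, $R$ is a real rational function. It has no critical point on the
real axis, because $\im R$ does not change sign in the lower half plane.

Thus $R$ maps $F(\gamma)$ onto $\bar I$, with an inverse $f_0$ which is
analytic near $\bar I$. Extend $f_0|_{\bar I}$ by constants to a Lipschitz
function on $\mathbb R$. Then $f_0\circ m=F$ on $\gamma$. The same relation,
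with the analytic inverse, continues $F$ holomorphically across $\gamma$. For
powers of $f_0$ we can therefore shrink $\gamma$ in eq.~\eqref{Q} to a small
circle around $0$. As in the proof of Lemma~\ref{lem:clt}, this gives
\[
 Q(f_0^j,f_0^k)=\Res_{z=0}\ \bigl((F^j)_+\bigr)'\,F^k ,
\]
where the subscript $+$ denotes the regular part at $0$. In particular
$Q(f_0,f_0)=h_1$.

We compute the first variation of $\mathcal D$ at $f_0$. We have
\[
 \bigl((F^2)_+\bigr)'=2Fh'-\frac{2h}{z^2},\qquad
 \frac13\bigl((F^3)_+\bigr)'
 =F^2h'-\frac{2h}{z^3}-\frac{h^2}{z^2}+\frac{h_1}{z^2}.
\]
For $k\ge1$ it follows that
\begin{align}
 \frac{\dd}{\dd\epsilon}\mathcal D(f_0+\epsilon f_0^k)\Big|_{\epsilon=0}
 &=24h_1Q(f_0,f_0^k)+12Q(f_0^2,f_0^{k+1})
   -4Q(f_0^3,f_0^k)-12Q(f_0,f_0^{k+2})\nonumber\\
 &=12\Res_{z=0}\,F^k\Bigl(2h_1h'-\frac{h^2}{z^2}-\frac{h_1}{z^2}\Bigr)
 \nonumber\\
 &=12\Res_{z=0}\,F^k\,\Theta,\qquad
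 \Theta=h_1h'-\frac{h^2}{z^2}.\label{variation}
\end{align}
In the last step we dropped the total derivative $h_1F^kF'$.

The function $\Theta$ is holomorphic at $0$, and $\Theta(0)=0$. So
eq.~\eqref{variation} vanishes for $k=1$. As $\mathcal D$ is homogeneous of
degree four, this says that $\mathcal D(f_0)=0$. By eq.~\eqref{DLip}, $f_0$ is
a minimum of $\mathcal D$, and eq.~\eqref{variation} vanishes for every $k$. If
$\Theta$ had a zero of finite order $k-1$ at $0$, the residue of $F^k\Theta$
would be non-zero. Hence $\Theta\equiv0$.

If $h_1=0$, this gives $F=1/z$, which is not real on $\gamma$. So $h_1\ne0$,
and integration of $h_1h'=h^2/z^2$ gives
\[
 F(z)=\frac1z+\frac{h_1z}{1-\beta z},\qquad\beta\in\mathbb R .
\]
This is a real rational function of degree two. Let $\iota$ be the real
M\"obius involution which exchanges its two sheets. Since $m=R\circ F$, we have
$m\circ\iota=m$. On $\gamma$ we have $F(\bar z)=F(z)$, so $\iota(z)=\bar z$ at
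the non-real points of $\gamma$. Therefore $\iota$ exchanges the two half
planes and reverses the orientation of the real projective line. Consequently
it exchanges the inner and the outer poles, which forces $d=4$.

In the original coordinate, $\iota$ exchanges $\{t,-t\}$ with $\{1/t,-1/t\}$,
so it is $z\mapsto1/z$ or $z\mapsto-1/z$. The second map preserves the upper
half plane. Thus $m(z)=m(1/z)$, and eq.~\eqref{m} gives $\mu_1=\mu_2$ and
$\nu_1=\nu_2$. This completes the proof of Theorem~\ref{thm2}.

\section{Some Special Cases}\label{sec:special}

It remains to consider the parameters for which exactly two of
$\mu_1,\nu_1,\mu_2,\nu_2$ are positive. These cases are
known~\cite{Joh00,Joh01,HI}.

If $\mu_1=\mu_2=0$, the walkers form a Meixner ensemble. If $\nu_1=\mu_2=0$ or
$\mu_1=\nu_2=0$, they form a Krawtchouk ensemble. In these cases
$P_n\in\mathcal O$. If $\nu_1=\nu_2=0$, the vacancies form a Meixner ensemble.
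Conditioned on $L_{R+1}=0$, it is an orthogonal polynomial ensemble on a finite
set, and so is its complement~\cite{Borodin}. Letting $R\to\infty$, we see that
the distance from $P_n$ to $\mathcal O$ is again zero.

Combining these cases with Theorems~\ref{thm1} and~\ref{thm2}, we obtain the
following classification for fixed $t,\mu_a,\nu_a$ and large $n$:
\[
 \inf_{P'\in\mathcal O}\Hel(P_n,P')\ \
 \begin{cases}
 =0,&\text{if exactly two parameters are positive},\\
 \asymp1/n,&\text{if the model is symmetric and }\mu,\nu>0,\\
 \asymp1,&\text{otherwise}.
 \end{cases}
\]

\section{Conclusion and Discussion}

The Meixner, Krawtchouk and symmetric cases of Ref.~\cite{HI} are exactly the
cases in which the walkers are asymptotically an orthogonal polynomial
ensemble. In the symmetric case with both kinds of steps, the relation needs a
non-uniform lattice, and its best accuracy in Hellinger distance is of order
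$1/n$. Outside the three cases, not even a general Hermitian kernel
approximates the model.

The construction in section~\ref{sec:sym} is not special to hook tableaux. The
proof of the upper bound uses only the positivity of the minors~\eqref{JT}, the
analyticity of $\log H$ near the closed unit disc, and $X'>0$ on $[-2,2]$. It
applies without change to the symmetric Schur measure with $H=H_0^{\,n}$, where
\[
 H_0(z)=\ee^{\theta z}\prod_i\frac{1+\beta_iz}{1-\alpha_iz}
\]
is a non-constant finite product with $\theta\ge0$ and
$0\le\alpha_i,\beta_i<1$. The lattice is then $Y(l/n)$ on the support of the
weight, extended increasingly elsewhere.

Three questions are not settled here. In the symmetric case our bounds place
the optimal total variation distance between $c/n^2$ and $C/n$, and we have not
determined its order. The constant in Theorem~\ref{thm2} is not explicit.
Finally, we have not treated the crossover in which $M_1-M_2$ and $N_1-N_2$ are
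$o(n)$ without both being zero.

\end{document}
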